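# Online Learning of Linear Parametric Models under Non-convex Regularization: A Regret Dichotomy for Deterministic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret guarantee of EKF-ADMM requires a convex regularizer, although the method is also used with $\ell_0$ penalties. This paper determines how far convexity can be relaxed, by that method or by any other deterministic estimator. We consider linear time-varying models with prediction errors bounded by $B$, and lower semicontinuous regularizers with a compact domain on which they vary by less than $B^2/2$. The answer is given by an explicit three-point inequality, which we call $B$-convexity. If it fails, a finite set of regressors is enough to force linear objective regret or linear constraint regret on every deterministic estimator. If it holds, a Kalman filter with one fake measurement of negative variance has logarithmic regret for bounded regressors. Some non-convex regularizers satisfy the inequality, but no sum of two or more identical non-convex coordinate penalties does. For the $\ell_0$ penalty on a box, we compute the optimal asymptotic regret per sample exactly.

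## 1. Introduction

Models that are adapted online are often regularized to keep them sparse or feasible, and many of the regularizers used for this purpose are not convex. Frascati and Bemporad [1] recently combined the extended Kalman filter (EKF) with the alternating direction method of multipliers (ADMM) to handle any regularizer with a computable proximal operator. Building on online ADMM [2, 3], they bound the objective and constraint regrets after $N$ samples by $\mathcal O(\sqrt N)$, for linear time-varying models and convex regularizers. They also report good results with an $\ell_0$ penalty, which their theorem does not cover. This raises the question of which regularizers admit such a theorem at all.

The convex case is well understood. Logarithmic regret is known for least squares [4, 5], for exp-concave losses on convex sets [6, 7], and for exp-concave losses with a convex regularizer [8]. For general non-convex Lipschitz losses, deterministic algorithms suffer linear regret, while randomized ones achieve $\mathcal O(\sqrt N)$ [9]. The randomized rate improves to $\mathcal O(\log N)$ when the strong convexity of the cumulative loss grows linearly [10]. Deterministic guarantees also exist for losses that become convex after a suitable reparameterization [11, 12].

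These results do not settle the question. The deterministic lower bound in [9] uses a new non-convex loss at each step, whereas here the non-convex term is fixed and known, and the data supply only convex quadratics. In batch estimation, a full-rank quadratic can compensate for a concave penalty [13], but online regressors may be rank deficient or zero. Abstract criteria for fast and for sublinear regret are available in prediction with expert advice [14, 15]. They differ from each other in general, and they do not identify the regularizers that meet them.

The main contribution of this work is a lower bound that applies to every regularizer outside an explicit class, together with a filter showing that the class cannot be reduced. Let the prediction errors be bounded by $B$, and let the regularizer be lower semicontinuous, with a compact domain on which it varies by less than $B^2/2$. We prove the following.

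- If the regularizer is not $B$-convex, no deterministic estimator makes both regrets of [1] sublinear for all bounded regressors.
- If it is $B$-convex, a modified Kalman filter has logarithmic regret for bounded regressors, without any excitation condition. Thus, whenever sublinear regret can be guaranteed in this setting, so can logarithmic regret.
- For $\lambda\|x\|_0$ on a box in $\mathbb R^n$ and large enough regressors, the optimal asymptotic regret per sample is exactly $\lambda n(1-2\lambda/B^2)$.

To our knowledge, both the characterization and the logarithmic bound for non-convex regularizers without excitation are new.

Section 2 states the problem, and Section 3 introduces $B$-convexity and the filter. Section 4 contains the lower and upper regret bounds. Section 5 applies them to specific penalties, and Section 6 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_P^2=v^TPv$, and $(s)_+=\max\{s,0\}$. The 1-norm of $v$ is $\|v\|_1$, and $\|v\|_0$ counts its nonzero entries. Throughout, the regularizer $g:\mathbb R^n\to[0,+\infty]$ is lower semicontinuous, with nonempty domain $X=\{x: g(x)<\infty\}$. We set $\bar g=\sup_X g$ and denote the diameter of $X$ by $D$.

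## 2. Regularized online model learning

At each step $k=0,\dots,N-1$ we receive a regressor matrix $C_k$ and a measurement $y_k$, which define the loss
$$f_k(x)=\tfrac12\|y_k-C_kx\|^2,\qquad x\in\mathbb R^n.$$
A noise covariance $R_k$ is included by multiplying $C_k$ and $y_k$ by $R_k^{-1/2}$.

An *estimator* is a deterministic rule that computes an estimate $x_k$ from the samples before step $k$, and a splitting variable $\nu_k$ from the samples up to step $k$. It may know $N$ and all problem constants, and it may use unlimited computation. EKF-ADMM is an estimator for every tuning and every number of inner iterations. As in [1], performance is measured by
$$
R_f(N)=\sum_{k=0}^{N-1}\big(f_k(x_k)+g(\nu_k)\big)-\inf_{u\in X}\sum_{k=0}^{N-1}\big(f_k(u)+g(u)\big),
\qquad
R_c(N)=\sum_{k=0}^{N-1}\|x_{k+1}-\nu_k\|^2 .
$$

Fix $B>0$. We call the data *admissible* for an estimator if its prediction errors $e_k=y_k-C_kx_k$ satisfy
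$$\|e_k\|\le B,\qquad k=0,\dots,N-1. \tag{1}$$
Like the gradient bound assumed in [1, Assumption A1(b)], this is a condition along the trajectory. If $\|C_k\|\le L$, it implies that bound with constant $LB$. It holds for some $B$ whenever the data and the estimates are bounded.

Define
$$\psi(s)=s-\frac{s^2}{2B^2},$$
and note that $\psi\le B^2/2$. With $d=u-x_k$ we have $f_k(x_k)-f_k(u)=e_k^TC_kd-\frac12\|C_kd\|^2$, and (1) gives $|e_k^TC_kd|\le B\|C_kd\|$. Hence
$$f_k(x_k)-f_k(u)\le\psi\big(v_k^T(u-x_k)\big)\quad\text{for all }u\in\mathbb R^n,\qquad v_k=C_k^Te_k, \tag{2}$$
with equality for a scalar measurement with $e_k=B$.

This is the curvature inequality behind the online Newton step [6]. It says that a sample cannot pull on the estimate without adding curvature in the direction of the pull. We will use that curvature to offset concavity in $g$.

## 3. Kalman filtering under non-convex regularization

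**Definition 3.1.** The regularizer $g$ is *$B$-convex* if $X$ is convex and, for all $a,b\in X$, $t\in(0,1)$ and $x=(1-t)a+tb$,
$$(1-t)\sqrt{B^2+2g(x)-2g(a)}+t\sqrt{B^2+2g(x)-2g(b)}\le B \tag{3}$$
whenever both radicands are nonnegative.

Every convex function is $B$-convex, because $\sqrt{B^2+2z}\le B+z/B$. Every $B$-convex function has convex sublevel sets, because $g(x)>\max\{g(a),g(b)\}$ would make both roots exceed $B$. The next lemma gives a counterpart of (2) for the regularizer.

**Lemma 3.2.** *Let $g$ be $B$-convex and let $q:\mathbb R^n\to\mathbb R$ be differentiable. If $x$ minimizes $g+q$ and $w=-\nabla q(x)$, then*
$$g(u)-g(x)\ge\psi\big(w^T(u-x)\big)\quad\text{for all }u\in\mathbb R^n. \tag{4}$$

**Proof.** The claim is trivial if $g(u)\ge g(x)+B^2/2$, so assume otherwise. Put $s=w^T(u-x)$. Minimality gives $g(x+t(u-x))\ge g(x)+ts+o(t)$ as $t\downarrow0$. For small $t$, both radicands in (3) with endpoints $x$ and $u$ are therefore positive, and
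$$(1-t)\Big(B+\frac{ts}{B}\Big)+t\sqrt{B^2+2g(x)-2g(u)}\le B+o(t).$$
The terms of order $t$ give $\sqrt{B^2+2g(x)-2g(u)}\le B-s/B$. Squaring proves (4). $\square$

The filter keeps a center $m_k$ and a covariance $P_k$. It obtains $x_k$ from a proximal step in which the usual quadratic distance is replaced by a logarithmic one.

> **Algorithm 1** (Kalman filter with a negative-variance fake measurement)
>
> **Require:** $m_0\in\mathbb R^n$, $P_0\succ0$, $B>0$.
>
> **For** $k=0,1,\dots$
>
> 1. Choose $x_k\in\arg\min_x\ g(x)+\frac{B^2}{2}\log\big(1+\|x-m_k\|^2_{P_k^{-1}}/B^2\big)$.
> 2. Set $r_k=\|x_k-m_k\|^2_{P_k^{-1}}/B^2$ and $w_k=P_k^{-1}(m_k-x_k)/(1+r_k)$.
> 3. Receive $(C_k,y_k)$ and set $e_k=y_k-C_kx_k$.
> 4. Set $P_{k+1}^{-1}=P_k^{-1}+C_k^TC_k-w_kw_k^T/B^2$.
> 5. Set $m_{k+1}=x_k+P_{k+1}(C_k^Te_k+r_kw_k)$.

The minimum in Step 1 exists because the objective is lower semicontinuous and coercive. Steps 4 and 5 form a Kalman correction with the true measurement and one scalar fake measurement. The latter has regressor $w_k^T$, value $w_k^Tx_k+B^2$ and variance $-B^2$. We borrow the use of fake measurements for regularization from [1]; indefinite covariances are familiar from Krein-space filtering [16].

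Although Step 4 removes information, $P_{k+1}$ stays positive definite, since
$$\frac{w_k^TP_kw_k}{B^2}=\frac{r_k}{(1+r_k)^2}\le\frac14. \tag{5}$$
For $g=0$ we get $x_k=m_k$ and $w_k=0$, and the algorithm is recursive least squares.

### 3.1 Computational complexity

Steps 2–5 cost $\mathcal O(n^2)$ operations per scalar measurement. In Step 1, $x_k$ is the projection of $m_k$, in the norm defined by $P_k^{-1}$, onto the set $\{g\le g(x_k)\}$. For $B$-convex $g$ this set is convex, so Step 1 reduces to a scalar search over convex projections. This is more expensive than the Euclidean proximal step of EKF-ADMM. The role of Algorithm 1 here is to show that the lower bound is sharp.

## 4. Regret analysis

We start with the lower bound.

**Theorem 4.1.** *Let the following assumptions hold:*

- *A1. $X$ is compact and $\bar g<B^2/2$.*
- *A2. $g$ is not $B$-convex.*

*Then there are constants $\varepsilon,\Lambda>0$ and a finite set $\mathcal C\subset\mathbb R^{1\times n}$, depending only on $g$ and $B$, with the following property. For every estimator and every $N\ge1$, there are admissible data with $C_k\in\mathcal C$ such that*
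$$R_f(N)+\Lambda R_c(N)\ge\varepsilon(N-1)-\bar g. \tag{6}$$

**Proof.** See Appendix A. $\square$

Adding a constant to $g$ changes neither regret. Assumption A1 therefore only asks that the variation of the penalty be smaller than the largest loss allowed by (1). It permits discontinuous penalties and non-convex domains. The upper bound does not need A1.

**Theorem 4.2.** *Let $g$ be $B$-convex. On admissible data, Algorithm 1 satisfies, for all $N\ge1$ and $u\in X$,*
$$
\sum_{k=0}^{N-1}\big(f_k(x_k)+g(x_k)-f_k(u)-g(u)\big)\le\frac12\|u-m_0\|^2_{P_0^{-1}}+\frac{B^2}{2}\log\det\Big(I+P_0\sum_{k=0}^{N-1}C_k^TC_k\Big). \tag{7}
$$

**Proof.** See Appendix B. $\square$

The right-hand side of (7) is the classical bound for online ridge regression with bounded prediction errors [4]. It contains no constant that depends on $g$.

**Corollary 4.3.** *Under A1, the following statements are equivalent.*

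1. *The regularizer $g$ is $B$-convex.*
2. *For every $L$, some estimator has $R_f(N)\le o(N)$ and $R_c(N)=o(N)$, uniformly over admissible data with $\|C_k\|\le L$.*
3. *For every $L$, some estimator has $R_f(N)\le\mathcal O(\log N)$ and $R_c(N)=0$, uniformly over admissible data with $\|C_k\|\le L$.*

**Proof.** Assume statement 1. Run Algorithm 1 with $m_0\in X$ and $P_0=I$, and set $\nu_k=x_{k+1}$. Then $R_c(N)=0$ and $\sum_k g(\nu_k)\le\sum_k g(x_k)+\bar g$, so (7) gives
$$R_f(N)\le\bar g+\frac{D^2}{2}+\frac{nB^2}{2}\log(1+NL^2). \tag{8}$$
This is statement 3, which implies statement 2. Finally, statement 2 implies statement 1 by Theorem 4.1, with $L=\max_{C\in\mathcal C}\|C\|$. $\square$

The logarithm in (8) cannot be removed in general, even for a box constraint [5].

The choice $\nu_k=x_{k+1}$ uses sample $k$, whereas in [1] the variable $\nu_k$ is computed before that sample arrives. The corollary also holds with this stricter timing. It suffices to run separate copies of Algorithm 1 on the even and the odd samples. Then $x_{k+1}$ is known before sample $k$, and (8) at most doubles.

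The proof of Theorem 4.1 works along each trajectory. It therefore also covers randomized estimators when the data may depend on the current estimates. It does not cover randomized estimators with data fixed in advance, which is the setting of the positive results in [9, 10].

## 5. Examples

We apply the results to standard non-convex regularizers, to a penalty with a sharp transition, and to the $\ell_0$ penalty.

### 5.1 Standard non-convex regularizers

**Corollary 5.1.** *Let $X$ be compact and $\bar g<B^2/2$. The lower bound (6) holds in each of the following cases.*

1. *$X$ is not convex.*
2. *$g(x)=\sum_{i=1}^n\varphi(x_i)$, where $n\ge2$ and $\varphi$ is not convex.*
3. *$g$ is not convex, and $B$ exceeds a finite threshold that depends on $g$.*

**Proof.** In each case we check A2. Case 1 is immediate.

In case 2, suppose that $g$ is $B$-convex. Take two points of $X$ whose first two entries are $(s,s')$ and $(s',s)$ and whose other entries agree. They have the same penalty, so convexity of the sublevel sets gives $2\varphi(\frac{s+s'}2)\le\varphi(s)+\varphi(s')$. A lower semicontinuous, midpoint convex function is convex, which is a contradiction.

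In case 3, we may assume that $X$ is convex. Choose $a,b,t$ with $c=g(x)-(1-t)g(a)-tg(b)>0$. As $B\to\infty$, the left-hand side of (3) equals $B+c/B+\mathcal O(B^{-3})$, which eventually exceeds $B$. $\square$

Case 1 covers cardinality constraints and quantized parameters. Case 2 covers the $\ell_0$, $\ell_p$ with $0<p<1$, log-sum, capped-$\ell_1$, SCAD and minimax concave penalties, on any cube where they are non-convex and satisfy A1. Case 3 shows that, among bounded regularizers with compact domain, only the convex ones admit sublinear regret for every $B$.

### 5.2 A penalty with a sharp transition

Consider the non-smooth, non-convex penalty
$$g(x)=4\|x\|_1-\tfrac12\|x\|_1^2,\qquad X=\{x:\|x\|_1\le1\}. \tag{9}$$

**Proposition 5.2.** *For the penalty (9), the logarithmic bound (8) holds if $B\le3$, and the linear lower bound (6) holds if $B>3$.*

**Proof.** Write $g=8-\theta^2/2$, where $\theta(x)=4-\|x\|_1\in[3,4]$ is concave. With $c=\theta(x)^2-B^2$ and $\chi(s)=\sqrt{s^2-c}$, inequality (3) becomes
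$$(1-t)\chi(\theta(a))+t\chi(\theta(b))\le\chi(\theta(x)).$$

If $B\le3$, then $c\ge0$, so $\chi$ is concave and increasing on $[\sqrt c,\infty)$ and the inequality holds. Bound (8) follows, since its derivation only needs $B$-convexity and finite $\bar g$ and $D$.

If $B>3$, choose $x$ with $3<\theta(x)<\min\{B,4\}$. Take $a,b\in X$ on the ray from the origin through $x$, one on each side of $x$. Now $c<0$, so $\chi$ is strictly convex, while $\theta$ is affine and non-constant on the ray. The inequality fails. Assumption A1 holds because $\bar g=7/2<B^2/2$. $\square$

At an interior point where $g$ is twice continuously differentiable, expanding (3) to second order gives the necessary condition
$$\nabla^2g+\nabla g\nabla g^T/B^2\succeq0.$$
This is local convexity of $e^{g/B^2}$, a notion studied by Avriel [17]. It is not sufficient. For example, let $B=1$ and $g(x)=\log x$ on $[1,3/2]$, so that $e^g$ is affine. Inequality (4) fails for $w=g'(x)$, because $\log(1+s)<s-s^2/2$ for $-1<s<0$. Hence $g$ is not $B$-convex, and Theorem 4.1 applies.

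### 5.3 $\ell_0$ regularization

For the $\ell_0$ penalty, the slope of the regret can be found exactly.

**Theorem 5.3.** *Let $g(x)=\lambda\|x\|_0$ on $X=[-1,1]^n$, with $0<\lambda n<B^2/2$, and set*
$$\Delta=\lambda n\Big(1-\frac{2\lambda}{B^2}\Big).$$

1. *For every estimator and every $N\ge1$, there are admissible data with $C_k\in\{0,B\}^{1\times n}$ such that*
$$R_f(N)+B^2\sqrt{nNR_c(N)}+\frac{nB^2}{2}R_c(N)\ge\Delta N-\lambda n.$$
2. *For every $L$, there is an estimator with $R_c(N)=0$ and $R_f(N)\le\Delta N+\mathcal O(\sqrt{N\log N})$ on all admissible data with $\|C_k\|\le L$. The hidden constant depends only on $n$, $B$ and $L$.*

**Proof.** See Appendix C. $\square$

Thus, for $L\ge B\sqrt n$, the best worst-case value of $R_f(N)/N$ among estimators with sublinear constraint regret is asymptotically $\Delta$.

For comparison, one can ignore the penalty and run Algorithm 1 with the box constraint alone. By (7), this gives $R_f(N)\le\lambda nN+\mathcal O(\log N)$. Promoting sparsity therefore improves the worst-case slope at most by the factor $1-2\lambda/B^2$. With the values $\lambda=10^{-4}$ and $n=105$ used in [1], and with $B=1$, this factor is $0.9998$.

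## 6. Conclusions

We have characterized the regularizers for which the sublinear regret guarantee of [1] can be obtained by a deterministic estimator, for prediction errors bounded by $B$ and under Assumption A1. They are exactly the $B$-convex ones, and for all of them the $\sqrt N$ rate can be improved to $\log N$. The usual separable non-convex penalties lie outside this class. A sublinear guarantee for them must rely on randomization, on further assumptions on the data, or on a weaker benchmark.

Two questions remain open: whether the logarithmic bound for $B$-convex regularizers can be reached with Euclidean proximal steps only, and how the boundary moves when the regressors are persistently exciting.

## Appendix A. Proof of Theorem 4.1

Dividing the data by $B$ and $g$ by $B^2$, we may assume $B=1$. Then
$$\psi(s)=\tfrac12-\tfrac12(1-s)^2,\qquad 0\le g\le\bar g<\tfrac12\ \text{ on }X.$$
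Step 1 parallels the subgradient characterizations of convexity [18]. The averaging over comparators in Step 3 is the standard argument against deterministic predictors [15, 19].

**Step 1: a local subgradient that violates (4).** By A2, there are distinct $a,b\in X$ and $t\in(0,1)$ such that $(1-t)a+tb$ lies outside $X$ or violates (3). Define
$$\phi(\tau)=g(a+\tau(b-a)),\qquad\tau\in\mathbb R.$$
This function is lower semicontinuous and has a compact domain. Call $w\in\mathbb R$ a *slope at $\sigma$* if $\phi(\sigma)<\infty$ and, for some $M\ge0$,
$$\phi(\tau)\ge\phi(\sigma)+w(\tau-\sigma)-M(\tau-\sigma)^2\quad\text{for all }\tau\text{ near }\sigma.$$
We claim that the inequality
$$\phi(\tau)\ge\phi(\sigma)+\psi(w(\tau-\sigma)) \tag{A.1}$$
fails for some $\sigma$, some slope $w$ at $\sigma$, and some $\tau$. Suppose instead that it always holds.

Let $F(\tau)=\phi(\tau)+\log(1-\tau)$ for $\tau<1$. If $F$ had a finite local minimum at $\sigma$, then $1/(1-\sigma)$ would be a slope at $\sigma$. Inequality (A.1) at $\tau=1$ would then give $\phi(1)\ge\phi(\sigma)+\frac12$, contrary to A1. So $F$ has no finite local minimum.

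Now let $\sigma<\tau<1$ with $\phi(\sigma)<\infty$. The function $F$ attains a finite minimum on $(-\infty,\tau]$, and it can only do so at $\tau$. Hence $F(\tau)\le F(\sigma)$.

Taking $\sigma=0$ and $\tau=t$ shows that $\phi(t)<\infty$. Letting $\tau\downarrow\sigma$ shows that every slope at $\sigma\in(0,1)$ satisfies $w\le1/(1-\sigma)$. The same argument with $a$ and $b$ exchanged gives $w\ge-1/\sigma$. Thus
$$1+w\sigma\ge0,\qquad 1-w(1-\sigma)\ge0. \tag{A.2}$$

At $\tau=0$ and $\tau=1$, inequality (A.1) reads
$$1+2\phi(\sigma)-2\phi(0)\le(1+w\sigma)^2,\qquad 1+2\phi(\sigma)-2\phi(1)\le\big(1-w(1-\sigma)\big)^2 .$$
Both left-hand sides are positive by A1. Take square roots using (A.2), and add with weights $1-\sigma$ and $\sigma$. For every $\sigma\in(0,1)$ that has a slope, we obtain
$$(1-\sigma)\sqrt{1+2\phi(\sigma)-2\phi(0)}+\sigma\sqrt{1+2\phi(\sigma)-2\phi(1)}\le1. \tag{A.3}$$

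For $j\ge1$, let $\sigma_j$ minimize $\phi(\tau)+j(\tau-t)^2$. Then $2j(t-\sigma_j)$ is a slope at $\sigma_j$. Also $j(\sigma_j-t)^2\le\phi(t)<\infty$, so $\sigma_j\to t$. Since $\phi(t)\le\liminf_j\phi(\sigma_j)$, inequality (A.3) holds at $\sigma=t$. This contradicts the choice of $a,b,t$ and proves the claim.

Where (A.1) fails, we have $\tau\ne\sigma$ and $\phi(\tau)<\infty$. Rename the points of $X$ corresponding to $\sigma$ and $\tau$ as $a$ and $b$, and redefine $\phi$, $w$ and $M$ accordingly. Then
$$\phi(\tau)\ge\phi(0)+w\tau-M\tau^2\ \text{ for }\tau\text{ near }0,\qquad \phi(1)<\phi(0)+\psi(w). \tag{A.4}$$

**Step 2: a mixture that beats every estimate.** Let $U$ equal $a$ with probability $1-p$ and $b$ with probability $p$. For $x\in X$ and $v\in\mathbb R^n$, define
$$\Gamma(x,v)=\mathbb E\big[\psi(v^T(U-x))+g(x)-g(U)\big].$$
We show that one value of $p\in(0,1)$ works for all $x$, in the sense that every $x\in X$ has a vector $v$ with $\Gamma(x,v)>0$.

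If $x$ is not on the line through $a$ and $b$, then $a-x$ and $b-x$ are linearly independent. Choose $v$ with $v^T(a-x)=v^T(b-x)=1$. Then $\Gamma(x,v)\ge\frac12-\bar g>0$ for every $p$.

If $x=a+\tau(b-a)$, put $\kappa=v^T(b-a)$, which can be any real number. Then $\Gamma=T_0+pT_1$, where
$$T_0=\psi(-\kappa\tau)+\phi(\tau)-\phi(0),\qquad T_1=\psi(\kappa(1-\tau))-\psi(-\kappa\tau)-\phi(1)+\phi(0).$$

For $\tau$ near $0$, take $\kappa=w-(M+1+w^2/2)\tau$. By (A.4),
$$T_0\ge\Big(1+\frac{w^2-\kappa^2}{2}\Big)\tau^2,\qquad \lim_{\tau\to0}T_1=\psi(w)-\phi(1)+\phi(0)>0.$$
So there is $\delta>0$, independent of $p$, such that $T_0\ge0$ and $T_1>0$ for $|\tau|\le\delta$.

For $|\tau|>\delta$, take $\kappa=-1/\tau$. Then
$$T_0\ge\tfrac12-\bar g,\qquad T_1=-\frac1{2\tau^2}-\phi(1)+\phi(0)\ge-\frac1{2\delta^2}-\bar g.$$
Any $p>0$ with $p\big(\frac1{2\delta^2}+\bar g\big)<\frac12-\bar g$ and $p<1$ therefore works in all cases. Fix such a $p$.

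Each function $\Gamma(\cdot,v)$ is lower semicontinuous, so the sets $\{x\in X:\Gamma(x,v)>0\}$ form a relatively open cover of the compact set $X$. Let $\mathcal V$ index a finite subcover, and add the zero vector to it. The function $\max_{v\in\mathcal V}\Gamma(\cdot,v)$ is positive and lower semicontinuous on $X$. Hence there is $\varepsilon>0$ with
$$\max_{v\in\mathcal V}\Gamma(x,v)\ge2\varepsilon\quad\text{for all }x\in X. \tag{A.5}$$

**Step 3: the data.** Let $\mathcal C=\{v^T:v\in\mathcal V\}$ and $L=\max_{v\in\mathcal V}\|v\|$. Set $C_0=0$ and $y_0=0$. If some $\nu_k$ leaves $X$, then $R_f(N)=+\infty$ and we complete the data with zeros. Otherwise, for $k\ge1$, choose $v_k\in\mathcal V$ with $\Gamma(\nu_{k-1},v_k)\ge2\varepsilon$, and set
$$C_k=v_k^T,\qquad y_k=v_k^Tx_k+1.$$
Both $\nu_{k-1}$ and $x_k$ are determined by earlier samples, so the data are well defined. They are admissible, and (2) holds with equality because $e_k=1$.

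Let $\delta_k=\|x_k-\nu_{k-1}\|$. We use the identity $\psi(s+h)=\psi(s)+(1-s)h-h^2/2$ with $s=v_k^T(U-\nu_{k-1})$ and $h=v_k^T(\nu_{k-1}-x_k)$. Since $|s|\le LD$ and $|h|\le L\delta_k$,
$$
f_k(x_k)+g(\nu_{k-1})-\mathbb E[f_k(U)+g(U)]\ge2\varepsilon-(1+LD)L\delta_k-\tfrac12L^2\delta_k^2\ge\varepsilon-\Lambda\delta_k^2,
$$
where $\Lambda=L^2/2+(1+LD)^2L^2/(4\varepsilon)$.

Sum over $k=1,\dots,N-1$, and note that $\sum_k\delta_k^2\le R_c(N)$. The infimum in $R_f(N)$ is at most the expected cumulative loss of $U$. Since $f_0=0$, the only terms not yet counted are $g(\nu_{N-1})-\mathbb E\,g(U)\ge-\bar g$. This proves (6). $\square$

## Appendix B. Proof of Theorem 4.2

Divide the data by $B$, and divide $g$, $P_k^{-1}$ and $w_k$ by $B^2$. This leaves $x_k$, $m_k$ and $r_k$ unchanged, so we may assume $B=1$. We use a Gaussian integral as a potential, following the aggregating algorithm [5]. The new point is that Step 1 of Algorithm 1 makes this potential nonincreasing, despite the negative variance.

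**Step 1: quadratic surrogates.** For $u\in\mathbb R^n$, let $J_0(u)=\frac12\|u-m_0\|^2_{P_0^{-1}}$ and
$$J_{k+1}(u)=J_k(u)+f_k(u)-f_k(x_k)+\psi\big(w_k^T(u-x_k)\big).$$

By induction, $J_k$ is a quadratic with Hessian $P_k^{-1}\succ0$ and minimizer $m_k$. Indeed, the Hessian of $J_{k+1}$ is $P_k^{-1}+C_k^TC_k-w_kw_k^T$, which is positive definite by (5). Moreover, $\nabla J_k(x_k)=-(1+r_k)w_k$, so $\nabla J_{k+1}(x_k)=-(C_k^Te_k+r_kw_k)$. The minimizer of $J_{k+1}$ is therefore the point $m_{k+1}$ computed by the algorithm.

The logarithmic term in Step 1 of Algorithm 1 has gradient $-w_k$ at $x_k$. Lemma 3.2 thus gives $g(x_k)-g(u)\le-\psi(w_k^T(u-x_k))$. Consequently, the left-hand side of (7) is at most
$$J_0(u)-J_N(u)\le J_0(u)-J_N(m_N). \tag{B.1}$$

**Step 2: the potential does not increase.** Define
$$Z_k=\int_{\mathbb R^n}e^{-J_k(u)}\,du=(2\pi)^{n/2}(\det P_k)^{1/2}e^{-J_k(m_k)}.$$
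We show that $Z_{k+1}\le Z_k$. Fix $k$ and drop it from $x_k$, $w_k$, $r_k$ and $P_k$. For $v\in\mathbb R^n$, let
$$J^v(u)=J_k(u)+\psi(w^T(u-x))-\psi(v^T(u-x)),\qquad Z(v)=\int_{\mathbb R^n}e^{-J^v(u)}\,du.$$
By (2), $J_{k+1}\ge J^{v_k}$ on $\mathbb R^n$, so $Z_{k+1}\le Z(v_k)$. Also $Z(w)=Z_k$. It suffices to show that $w$ maximizes $Z(v)$.

Let $S=P^{-1}-ww^T\succ0$, $z=S^{-1/2}v$ and $z_0=S^{-1/2}w$. In the coordinates $u=x+S^{-1/2}\xi$,
$$J^v(u)=J_k(x)-(rz_0+z)^T\xi+\tfrac12\,\xi^T(I+zz^T)\xi.$$
The Sherman–Morrison formula gives
$$(rz_0+z)^T(I+zz^T)^{-1}(rz_0+z)=r^2\|z_0\|^2+1-\frac{(1-rz_0^Tz)^2}{1+\|z\|^2}.$$
Evaluating the Gaussian integral, we find that $2\log Z(v)$ equals a constant independent of $v$, minus
$$H(z)=\log(1+\|z\|^2)+\frac{(1-rz_0^Tz)^2}{1+\|z\|^2}.$$
We must show that $z_0$ minimizes $H$.

Put $t_0=\|z_0\|$ and $\beta=rt_0$. By (5) and the Sherman–Morrison formula,
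$$t_0^2=\frac{w^TPw}{1-w^TPw}=\frac{r}{1+r+r^2},\qquad \beta t_0=\frac{r^2}{1+r+r^2}<1. \tag{B.2}$$
For $t\ge0$, define
$$h(t)=\log(1+t^2)+\frac{(1-\beta t)_+^2}{1+t^2}.$$
The Cauchy–Schwarz inequality gives $H(z)\ge h(\|z\|)$, and (B.2) gives $H(z_0)=h(t_0)$.

The function $h$ is increasing where $\beta t\ge1$. Where $\beta t<1$,
$$h'(t)=\frac{2\,(t^3+\beta t^2+\beta^2t-\beta)}{(1+t^2)^2}.$$
The cubic in the numerator is increasing on $t\ge0$. At $t_0$ it equals $t_0\big(t_0^2(1+r+r^2)-r\big)$, which is zero by (B.2). Hence $t_0$ minimizes $h$, so $z_0$ minimizes $H$, and $Z_{k+1}\le Z_k$.

**Step 3: conclusion.** Since $Z_N\le Z_0$ and $J_0(m_0)=0$,
$$-J_N(m_N)\le\tfrac12\log\det(P_0P_N^{-1}).$$
Step 4 of Algorithm 1 gives $P_N^{-1}\preceq P_0^{-1}+\sum_{k<N}C_k^TC_k$. Substituting into (B.1) and undoing the scaling proves (7). $\square$

## Appendix C. Proof of Theorem 5.3

Let $\gamma=2\lambda/B^2$, so that $n\gamma<1$ and $\Delta=\lambda n(1-\gamma)$.

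**Lower bound.** Let $U$ equal each of the $n$ coordinate unit vectors with probability $\gamma$, and $0$ otherwise. Then $\mathbb E\,g(U)=\lambda n\gamma$. As in Appendix A, take $C_0=0$ and $y_0=0$, and assume that every $\nu_k$ lies in $X$.

For $k\ge1$, let $\mathcal I_k$ be the set of indices at which $\nu_{k-1}$ vanishes. Let $C_k$ have entries $B$ on $\mathcal I_k$ and $0$ elsewhere, and set $y_k=C_kx_k+B$. These data are admissible. Since $C_k\nu_{k-1}=0$, the number $d_k=C_kx_k$ satisfies
$$|d_k|\le B\sqrt n\,\|x_k-\nu_{k-1}\|.$$

The residual $y_k-C_kU$ equals $d_k$ with probability $\gamma|\mathcal I_k|$, and $d_k+B$ otherwise. Therefore
$$\mathbb E f_k(U)\le\tfrac12B^2-\lambda|\mathcal I_k|+B|d_k|+\tfrac12d_k^2.$$
Using $f_k(x_k)=B^2/2$ and $g(\nu_{k-1})=\lambda(n-|\mathcal I_k|)$, we get
$$f_k(x_k)+g(\nu_{k-1})-\mathbb E[f_k(U)+g(U)]\ge\Delta-B|d_k|-\tfrac12d_k^2.$$

Sum over $k=1,\dots,N-1$, and add $g(\nu_{N-1})-\mathbb E\,g(U)\ge-\lambda n\gamma$. We have $\sum_kd_k^2\le nB^2R_c(N)$, and hence $\sum_k|d_k|\le B\sqrt{nNR_c(N)}$. Since $\Delta(N-1)-\lambda n\gamma=\Delta N-\lambda n$, statement 1 follows.

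**Upper bound.** Let $\mathcal U$ be the set of points of $X$ whose entries are multiples of $1/N$, and let $\ell_k=f_k+g$. The estimates defined below lie in $X$, so on admissible data
$$0\le\ell_k\le K:=\tfrac12(B+2L\sqrt n)^2+\tfrac12B^2\quad\text{on }X.$$

We use the exponential weights bound [19, Theorem 2.2] in the following form. Let $\pi_k(u)$ be proportional to $\exp(-\eta\sum_{j<k}\ell_j(u))$ on $\mathcal U$, with $\eta=K^{-1}\sqrt{8\log|\mathcal U|/N}$. Then, for every sequence of losses with values in $[0,K]$,
$$\sum_{k<N}\mathbb E_{U\sim\pi_k}\ell_k(U)\le\min_{u\in\mathcal U}\sum_{k<N}\ell_k(u)+K\sqrt{\tfrac N2\log|\mathcal U|}. \tag{C.1}$$

Rounding the entries of a point of $X$ toward zero does not increase $g$, and it changes each $f_k$ by $\mathcal O(1/N)$. Since $|\mathcal U|=(2N+1)^n$, the right-hand side of (C.1) is at most $\inf_X\sum_k\ell_k+\mathcal O(\sqrt{N\log N})$.

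It remains to turn $\pi_k$ into a deterministic estimate. For $U\sim\pi_k$, define
$$p_i=\Pr(U_i\ne0),\qquad \mathcal I=\{i:p_i\le\gamma\},\qquad \mathcal E=\{U_i=0\text{ for all }i\in\mathcal I\}.$$
Since $\Pr(\mathcal E)\ge1-n\gamma>0$, we can set $x_k=\mathbb E[U\mid\mathcal E]$. This point lies in $X$ and vanishes on $\mathcal I$.

Because $f_k$ is convex and nonnegative, $\mathbb E f_k(U)\ge\Pr(\mathcal E)f_k(x_k)$. Together with $f_k(x_k)\le B^2/2$ and the union bound, this gives
$$\ell_k(x_k)-\mathbb E\,\ell_k(U)\le\sum_{i\in\mathcal I}\Big(\frac{B^2}2-\lambda\Big)p_i+\sum_{i\notin\mathcal I}\lambda(1-p_i).$$
Each of the $n$ terms is at most $\lambda(1-\gamma)$, so the total is at most $\Delta$.

Finally, set $\nu_k=x_{k+1}$. This gives $R_c(N)=0$ and adds at most $\lambda n$ to the objective. Summing over $k$ and using (C.1) proves statement 2. $\square$
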